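\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\demi}{\tfrac12}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\sI}{\mathscr{I}}
\newcommand{\sJ}{\mathscr{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\ext}{ext}

\begin{document}

\title{A universal linear-quadratic game, and limits on fundamental solutions for a class of indefinite differential Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

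\begin{abstract}
When the quadratic coefficient of a differential Riccati equation (DRE) is semidefinite, a max-plus fundamental solution propagates any terminal payoff of the associated control problem by one finite dimensional optimization. The corresponding question is considered for the indefinite DREs of $\mathscr{H}_\infty$-control and zero-sum games. It is shown that one fixed linear-quadratic game with six integrator states is universal. Through its terminal payoff alone, it evaluates any circuit of minimum and maximum gates, and hence solves any Isaacs equation with bounded Lipschitz data, to any accuracy and with polynomial overhead. Two unconditional lower bounds follow. First, suppose that the quadratic coefficient has at least three eigenvalues of each sign, and that there is no drift or state cost. Then any monotone nonexpansive scheme with bounded stencils that propagates $1$-Lipschitz payoffs over a horizon $t$ with error $\eps\ll t$ needs $(t/\eps)^c$ sequential steps, against $O(\log(t/\eps))$ in the semidefinite case. With drift and state cost, the same holds at the horizon $t=\sqrt\eps$. Second, there is a single polynomial time computable payoff for which evaluating the value function of the six state game is EXP-hard.
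\end{abstract}

\section{INTRODUCTION}

Finite horizon $\mathscr{H}_\infty$-control and linear-quadratic zero-sum games \cite{BB} lead to the differential Riccati equation (DRE)
\begin{equation}\label{eq:DRE}
\dot P_t=A'P_t+P_tA+P_tRP_t+Q,\qquad R\doteq B_1B_1'-B_2B_2',
\end{equation}
in which $P_t,Q\in\R^{n\times n}$ are symmetric. The underlying dynamics are $\dot x=Ax+B_1\mathsf w+B_2\mathsf u$. The running payoff $\demi x'Qx-\demi|\mathsf w|^2+\demi|\mathsf u|^2$ is maximized by $\mathsf w$ and minimized by $\mathsf u$. The value function for horizon $t$ is the viscosity solution of
\begin{equation}\label{eq:HJI}
\partial_tW_t=(\nabla W_t)'Ax+\demi(\nabla W_t)'R\,\nabla W_t+\demi x'Qx,
\end{equation}
with $W_0$ equal to the terminal payoff. DRE \eqref{eq:DRE} is the restriction of \eqref{eq:HJI} to quadratic payoffs.

For $B_2=0$, the solution operator of \eqref{eq:HJI} is max-plus linear. McEneaney \cite{M08} used this to construct a fundamental solution of \eqref{eq:DRE} in a semiconvex dual space. Dower and Zhang \cite{DZ} gave the primal counterpart, in which the supremum over inputs is replaced by a supremum over $\R^n$ against a quadratic kernel. This kernel is independent of the payoff, applies to nonquadratic payoffs, and can be carried to long horizons by doubling. Time stepping is thereby avoided. Since controller synthesis requires $B_2\ne0$, it is natural to ask whether anything comparable exists for games. Max-plus linearity is lost, but one might hope to replace it by a moderate number of alternating suprema and infima, or by some other short computation.

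The known formulas for nonconvex Hamiltonians fall short of this. The Hopf formula \cite{Hopf,BE} needs a convex or concave payoff. The extensions in \cite{BF}, and the recent formula of Chen and Mourrat \cite{CM}, also rely on special structure. Evans \cite{Ev} represents general solutions through measures that depend on the solution itself. Roos \cite{Roos} shows that the viscosity solution of a nonconvex, nonconcave equation can leave the wavefront swept out by the characteristics. Wei \cite{Wei} recovers it by iterating a minmax operator over ever shorter steps. None of these works gives a lower bound on the cost of approximating the solution operator. Hardness is known for pursuit games among polyhedral obstacles \cite{RT} and for Lipschitz differential equations \cite{Kaw}, and universality is known for potential well dynamics \cite{Tao}. In each of those results, the computation is built into the obstacles or the dynamics.

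Here, the dynamics are six fixed integrators, the running payoff is a fixed quadratic form in the inputs, and only the terminal payoff varies. The following results are proved.
\begin{enumerate}
\item This game evaluates any min-max circuit with $N$ nodes to accuracy $\delta$. The payoff required is max-plus affine in the circuit inputs, and its Lipschitz constant is polynomial in $N/\delta$ (Theorem \ref{thm:circuit}). The game therefore simulates every Isaacs equation with bounded Lipschitz data, with polynomial overhead (Theorem \ref{thm:Isaacs}).
\item Suppose that $R$ has at least three eigenvalues of each sign. Monotone nonexpansive schemes with bounded stencils then need $(t/\eps)^c$ sequential steps to reach horizon $t$ with error $\eps\ll t$. This holds at every horizon if $A=Q=P_0=0$, and at $t=\sqrt\eps$ in general (Theorem \ref{thm:depth}). In the former case, a similar bound holds for the dimension of sup-inf formulas with Lipschitz kernels, however often they alternate (Corollary \ref{cor:dim}).
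\item For one fixed polynomial time computable payoff, evaluating the value function of the six state game is EXP-hard (Theorem \ref{thm:EXP}).
\end{enumerate}
These results concern the propagation of general payoffs. The matrix flow \eqref{eq:DRE} itself remains solvable by a symplectic matrix exponential.

Section \ref{sec:recall} recalls the semidefinite case. The universal game is developed in Section \ref{sec:univ}, and the lower bounds are derived in Sections \ref{sec:depth} and \ref{sec:EXP}. Section \ref{sec:conc} concludes. The longer proofs are collected in the appendices.

Throughout, $a\oplus b\doteq\max(a,b)$ and $a\otimes b\doteq a+b$. A prime denotes transposition, and $|\cdot|$ is the Euclidean or induced norm. The letter $C$ denotes positive constants, which are absolute unless a dependence is indicated. Solutions, subsolutions and supersolutions are understood in the viscosity sense. In particular, $u$ is a supersolution of $u_t=H(\nabla u)$ if $\sigma\ge H(p)$ for every Fr\'echet subgradient $(\sigma,p)$ of $u$.

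\section{MAX-PLUS FUNDAMENTAL SOLUTION}\label{sec:recall}

Fix $P_0$, and let $t$ be less than the escape time of \eqref{eq:DRE}. For a terminal payoff $\demi x'P_0x+\psi(x)$ with $\psi$ Lipschitz, write
\[
W_t(x)=\demi x'P_tx+(\cS_t\psi)(x).
\]
Let $\dot\Phi_t=-(A+RP_t)\Phi_t$ with $\Phi_0=I$. Substitution in \eqref{eq:HJI} shows that $u(t,x)\doteq(\cS_t\psi)(\Phi_tx)$ satisfies
\begin{equation}\label{eq:red}
u_t=\demi(\nabla u)'R_t\nabla u,\qquad u(0,\cdot)=\psi,\qquad R_t\doteq\Phi_t^{-1}R(\Phi_t^{-1})'.
\end{equation}
The Lipschitz solution of \eqref{eq:red} is taken as the definition of $\cS_t\psi$. The problem is called \emph{driftless} if $A=Q=P_0=0$, in which case $R_t=R$ for all $t\ge0$. Two standard facts about such equations are used \cite{CL83,BCD}.
\begin{enumerate}
\item[(V1)] Lipschitz data have a unique Lipschitz solution. A Lipschitz subsolution and supersolution that are ordered initially remain ordered. The same holds on a strip, provided that they are also ordered on its edges. Hence the solution operator is nonexpansive in the uniform norm, and preserves the Lipschitz bound in each direction.
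\item[(V2)] If the Hamiltonian is $V$-Lipschitz on a convex set containing the gradients that occur, then comparison at $(t,x)$ involves only the cone $\{(s,y):0\le s\le t,\ |y-x|\le V(t-s)\}$.
\end{enumerate}

If $R\ge0$, then \eqref{eq:red} describes a control problem with Gramian $\Gamma_t\doteq\int_0^tR_s\,ds$. Minimizing the input energy for each terminal state gives
\begin{equation}\label{eq:maxplus}
(\cS_t\psi)(\Phi_tx)=\sup_{\omega\in\R^n}\big\{\psi(x+\Gamma_t^{1/2}\omega)-\demi|\omega|^2\big\}.
\end{equation}
This is the primal space fundamental solution of \cite{DZ}, written in closed loop coordinates. The case $R\le0$ is symmetric.

\section{A UNIVERSAL GAME}\label{sec:univ}

\subsection{The six state game}

Consider the driftless game with $n=6$ and $R=\operatorname{diag}(I_3,-I_3)$, in which each player drives three integrators. After an orthogonal change of coordinates, its equation is
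\begin{equation}\label{eq:model}
u_t=u_{\alpha_1}u_{\beta_1}+u_{\alpha_2}u_{\beta_2}+u_\xi u_\eta\doteq\demi(\nabla u)'R_*\nabla u,
\end{equation}
where $x=(\alpha,\beta,z)$, $\alpha,\beta\in\R^2$ and $z=(\xi,\eta)\in\R^2$. Let $\cM_t$ denote the solution operator of \eqref{eq:model}. It commutes with translations and with the addition of constants. For $\lambda,t>0$, it also satisfies
\begin{equation}\label{eq:scale}
\cM_t\big[\lambda^2t\,\psi(\cdot/(\lambda t))\big]=\lambda^2t\,(\cM_1\psi)(\cdot/(\lambda t)).
\end{equation}

\subsection{Auxiliary stopping game}

In the auxiliary game, the state is $z$ alone, and the maximizer may stop at any moment and collect a reward $g(t,z)$. Its value satisfies
\begin{equation}\label{eq:obst}
\min\{v_t-v_\xi v_\eta,\ v-g\}=0,\qquad v(0,\cdot)=v_0.
\end{equation}

\begin{assumption}\label{ass:g}
For some $L\ge2$, the functions $g:[0,1]\times\R^2\to[0,1]$ and $v_0:\R^2\to\R$ are $L$-Lipschitz in each variable. Furthermore, $g(t,z)=0$ for $z\notin[-1,1]^2$, and $v_0\ge g(0,\cdot)$.
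\end{assumption}

Under Assumption \ref{ass:g}, the standard theory gives a unique Lipschitz solution $v$ of \eqref{eq:obst}. On any time interval, $v$ is the least Lipschitz supersolution of $v_t=v_\xi v_\eta$ that dominates $g$ and the initial values. It inherits any directional Lipschitz bound in $z$ that is common to $g$ and $v_0$.

The main step is to show that the time dependent reward $g$ can be stored in a terminal payoff for \eqref{eq:model}. Given $\delta\in(0,\demi]$, define
\begin{equation}\label{eq:const}
h\doteq\frac{\delta}{20L^2},\quad J\doteq\Big\lceil\frac{16L}{\delta}\Big\rceil,\quad K\doteq\frac{20LJ}{h},\quad D\doteq\frac{4K^4}{\delta},\quad E\doteq32D\Big(\frac{8D}{\delta}\Big)^3,\quad\Lambda\doteq4000E.
\end{equation}
Let $\operatorname{tri}$ be a triangle wave of period $1$ and range $[-1,1]$, and let $\zeta(\tau)\doteq(\operatorname{tri}(\tau/h),\operatorname{tri}(J\tau/h))$. This curve scans the square $[-1,1]^2$ with period $h$. Let $\rho(\tau)$ be the projection of $(1-\tau)/h$ onto $[0,1]$. Extend $g$ to be constant in time on $\tau\le0$ and on $\tau\ge1$. For $\tau\in\R$, put
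\begin{equation}\label{eq:w}
\begin{aligned}
w_+(\tau,z)&\doteq\rho(\tau)\big[g(\tau,\zeta(\tau))-2L\min\{|\xi-\zeta_1(\tau)|,1\}\big],\\
w_-(\tau,z)&\doteq\rho(\tau)\big[g(\tau,\zeta(\tau))-2L\min\{|\eta-\zeta_2(\tau)|,1\}\big].
\end{aligned}
\end{equation}
Note that $w_+$ is independent of $\eta$, and $w_-$ is independent of $\xi$. With $q_\tau\doteq(1,\tau)'$ and $\|\beta\|\doteq\Lambda(6|\beta_1|+|\beta_2|)$, define
\begin{equation}\label{eq:psi}
\psi_g(x)\doteq\max_{\tau\in[0,1]}\ \max_\pm\big\{\pm q_\tau'\alpha+w_\pm(\tau,z)-\|\beta\mp\tau q_\tau\|\big\},\qquad
\psi(x)\doteq\psi_g(x)\oplus\big(v_0(z)-\|\beta\|\big).
\end{equation}

\begin{theorem}\label{thm:stop}
Under Assumption \ref{ass:g}, the payoff $\psi$ of \eqref{eq:psi} has Lipschitz constant at most $(L/\delta)^C$, and
\[
v(1,z)-\delta\le(\cM_1\psi)(0,0,z)\le v(1,z)+2\delta\qquad\text{for all }z\in\R^2.
\]
\end{theorem}
\begin{proof}
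See Appendix \ref{app:stop}.
\end{proof}

\begin{remark}
The two terms of $\psi_g$ with label $\tau$ generate waves that travel in opposite directions, and meet on $\beta=0$ at time $\tau$. Their slopes in $\alpha$ are opposite, so the solution there exceeds their mean $\demi(w_++w_-)$. This delivers the reward near $z=\zeta(\tau)$. The difficulty is to exclude all other interactions. This is done using a quantity that is conserved along characteristics, together with concavity in the slope. The use of concavity is related to the splitting arguments for games with incomplete information \cite{AM,CR}.
\end{remark}

\subsection{Min-max circuits}

A \emph{min-max circuit} with $m$ inputs and $N\ge2$ nodes is a list of functions $f_1,\dots,f_N$ on $\R^m$. For $k\le m$, $f_k(a)=a_k$. For $k>m$, $f_k$ is either $\min(f_i,f_j)$ or $\max(f_i,f_j)$, for specified $i,j<k$. On inputs in $\{0,1\}^m$, this is a monotone Boolean circuit.

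The stopping game can evaluate such a circuit, with $g$ acting as a system of walls that confine the minimizer. Obstacles are used to a similar end, for a different game, in \cite{RT}.

\begin{lemma}\label{lem:maze}
Given a min-max circuit and $\delta\in(0,\demi]$, there exist $L\le(N/\delta)^C$, a reward $g$, functions $\varphi_0,\dots,\varphi_m$ that are $L$-Lipschitz in each variable, and points $z_1,\dots,z_N$ with the following property. For every $a\in[0,1]^m$, the functions $g$ and $v_0\doteq\varphi_0\oplus\bigoplus_{i=1}^ma_i\otimes\varphi_i$ satisfy Assumption \ref{ass:g}, and $|v(1,z_k)-f_k(a)|\le\delta$ for all $k$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:maze}.
\end{proof}

\begin{theorem}\label{thm:circuit}
Given a min-max circuit and $\delta\in(0,\demi]$, there exist functions $\psi_0,\dots,\psi_m:\R^6\to\R$ with Lipschitz constants at most $(N/\delta)^C$, and points $x_1,\dots,x_N\in\R^6$, such that
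\begin{equation}\label{eq:psia}
\psi^a\doteq\psi_0\oplus\bigoplus_{i=1}^ma_i\otimes\psi_i
\end{equation}
satisfies $|(\cM_1\psi^a)(x_k)-f_k(a)|\le\delta$ for all $a\in[0,1]^m$ and all $k$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:maze} and Theorem \ref{thm:stop} with accuracy $\delta/3$. Take $x_k\doteq(0,0,z_k)$, $\psi_0\doteq\psi_g\oplus(\varphi_0(z)-\|\beta\|)$, and $\psi_i\doteq\varphi_i(z)-\|\beta\|$ for $i\ge1$.
\end{proof}

No restriction is placed on the depth of the circuit. The Lipschitz constant stays polynomial even when the depth is comparable to $N$, and the lower bounds below depend on this.

\subsection{Nonlinear games}

Let $\mathscr U,\mathscr V$ be compact subsets of Euclidean spaces. Let $F:\R^l\times\mathscr U\times\mathscr V\to\R^l$ and $\ell:\R^l\times\mathscr U\times\mathscr V\to\R$ be bounded and Lipschitz. Denote by $\cT_t$ the solution operator of the Isaacs equation
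\begin{equation}\label{eq:Isaacs}
\partial_tV=\min_{\mathsf u\in\mathscr U}\max_{\mathsf w\in\mathscr V}\{F(y,\mathsf u,\mathsf w)'\nabla V+\ell(y,\mathsf u,\mathsf w)\},\qquad y\in\R^l.
\end{equation}

\begin{theorem}\label{thm:Isaacs}
There is a constant $C$, depending on the data in \eqref{eq:Isaacs}, with the following property. For each $\delta\in(0,\demi]$, there exist $m\le\delta^{-C}$, points $y_1,\dots,y_m\in\R^l$, functions $\psi_0,\dots,\psi_m$ on $\R^6$ with Lipschitz constants at most $\delta^{-C}$, and a map $\iota$ from the unit ball of $\R^l$ to $\R^6$, such that
\[
\Big|(\cT_1\phi)(y)-\cM_1\Big[\psi_0\oplus\bigoplus_{i=1}^m\phi(y_i)\otimes\psi_i\Big](\iota(y))\Big|\le\delta
\]
for all $|y|\le1$ and all $1$-Lipschitz $\phi:\R^l\to[-1,1]$.
\end{theorem}
\begin{proof}
Constants in this proof depend on the data. Let $V_0\doteq\phi$ and
\[
V_{j+1}(y)\doteq\min_{\mathsf u}\max_{\mathsf w}\{\ell(y,\mathsf u,\mathsf w)/M+V_j(y+F(y,\mathsf u,\mathsf w)/M)\}.
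\]
The functions $V_0,\dots,V_M$ are uniformly Lipschitz, and $\sup|V_M-\cT_1\phi|\le CM^{-1/2}$ by \cite{Sou}.

Replace $\mathscr U,\mathscr V$ by $M^{-2}$-nets. Round $y$, $F/M$ and $\ell/M$ to lattices of mesh $M^{-2}$. Each step is nonexpansive and commits an error of at most $CM^{-2}$, so the resulting values $\widehat V_j$ are within $C/M$ of $V_j$.

For a lattice number $e$, the quantity $\widehat V_{j+1}(y)+e$ is a minimum of maxima of quantities $\widehat V_j(\tilde y)+\tilde e$ of the same kind. Starting from $j+1=M$, $|y|\le2$ and $e=0$, only bounded $\tilde y,\tilde e$ are reached. This gives a min-max circuit with at most $M^C$ nodes, whose inputs $\phi(\tilde y)+\tilde e$ lie in a fixed bounded interval. By \eqref{eq:scale} with $t=1$ and the addition of a constant, Theorem \ref{thm:circuit} applies to inputs in that interval. Apply it with accuracy $\delta/2$ and $M=\lceil C\delta^{-2}\rceil$. Finally, collect the terms of \eqref{eq:psia} that share the same $\tilde y$, and let $\iota(y)$ be the point assigned to the node $\widehat V_M$ at the lattice point nearest $y$.
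\end{proof}

Thus a fast method of propagating payoffs for the single DRE $\dot P_t=P_tR_*P_t$ would give one for every equation \eqref{eq:Isaacs}.

\section{LIMITS ON FUNDAMENTAL SOLUTIONS}\label{sec:depth}

A \emph{monotone scheme} is a finite acyclic network with one output. Each source node is a sample $\psi(x)$ at a fixed point $x$. Every other node applies to earlier nodes a function that is nondecreasing in each argument and $1$-Lipschitz in the maximum norm. The \emph{stencil size} $k$ is the largest number of arguments of a node. The \emph{depth} $d$ is the length of a longest path, that is, the number of sequential steps. The scheme has \emph{error $\eps$ at horizon $t$} if its output is within $\eps$ of $(\cS_t\psi)(0)$ for every $1$-Lipschitz $\psi$.

Maxima, minima, additions of constants, convex combinations, and the monotone difference operators of \cite{CL84} are all admissible. The number of nodes is unrestricted, as is any precomputation of kernels or coefficients.

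\begin{assumption}\label{ass:t}
Either the problem is driftless and $t>0$ is arbitrary, or $A,Q,P_0$ are arbitrary and $t=\sqrt\eps$. In both cases, $t/\eps$ exceeds a sufficiently large constant depending on $A,Q,R,P_0$.
\end{assumption}

\begin{theorem}\label{thm:depth}
There is an absolute constant $c>0$ such that the following hold under Assumption \ref{ass:t}.
\begin{enumerate}
\item If $R$ is semidefinite, there is a monotone scheme with error $\eps$ at horizon $t$ that has $k=2$ and $d=O(\log(t/\eps))$.
\item If $R$ has at least three positive and three negative eigenvalues, every monotone scheme with error $\eps$ at horizon $t$ satisfies $kd\ge(t/\eps)^c$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:depth}.
\end{proof}

\begin{remark}
In the driftless case, the Lax--Friedrichs scheme has $k=2n+1$ and attains error $\eps$ with $d=O((t/\eps)^2)$ \cite{CL84}. Under the eigenvalue condition, ordinary time stepping is therefore optimal among monotone schemes with bounded stencils, up to the value of the exponent. In particular, no such scheme can reach long horizons by doubling.
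\end{remark}

The direct generalization of \eqref{eq:maxplus} to games is a formula
\begin{equation}\label{eq:formula}
\mathcal F\psi\doteq\ext_{\omega_1\in\mathscr P_1}\cdots\ext_{\omega_j\in\mathscr P_j}\big\{G(\omega)\otimes\psi(\chi(\omega))\big\},\qquad\emptyset\ne\mathscr P_i\subset[0,1]^{\nu_i},
\end{equation}
in which each $\ext$ is a supremum or an infimum. Its \emph{dimension} is $\nu\doteq\sum_i\nu_i$. For semidefinite $R$, dimension $n$ suffices, with no error.

\begin{corollary}\label{cor:dim}
Let the problem be driftless, and let $R$ have at least three eigenvalues of each sign. Suppose that $G$ and $\chi$ are $M$-Lipschitz with respect to the maximum norm on $\omega$, and that $|\mathcal F\psi-(\cS_t\psi)(0)|\le\eps$ for all $1$-Lipschitz $\psi$. If $t/\eps$ is sufficiently large, then
\[
\nu\log(2+M/\eps)\ge(t/\eps)^{c/2},
\]
regardless of the number of alternations in \eqref{eq:formula}.
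\end{corollary}
\begin{proof}
Partition $[0,1]^{\nu_i}$ into cubes of side at most $\eps/(2M)$, and keep one point of $\mathscr P_i$ from each cube that meets it. The expression in braces is $2M$-Lipschitz, so $\mathcal F\psi$ changes by at most $\eps$. Evaluating the finite extrema by binary trees gives a monotone scheme with error $2\eps$, $k=2$ and $d\le C\nu\log(2+M/\eps)$. Theorem \ref{thm:depth} now applies.
\end{proof}

\section{EVALUATING THE VALUE FUNCTION}\label{sec:EXP}

The next bound applies to all algorithms, monotone or otherwise. Following \cite{Ko}, to \emph{evaluate} a Lipschitz function is to return its value to within $2^{-p}$, given a rational point $x$ and an integer $p$ in unary. The function is \emph{polynomial time computable} if a Turing machine does this in time polynomial in $p$ and the length of $x$.

\begin{theorem}\label{thm:EXP}
There exists a compactly supported, $1$-Lipschitz, polynomial time computable payoff $\psi:\R^6\to\R$ such that evaluating $\cM_1\psi$ is EXP-hard. Furthermore, for some $c_1>0$, no algorithm evaluates $\cM_1\psi$ in time $2^{c_1p}$ times a polynomial in the length of $x$.
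\end{theorem}
\begin{proof}
See Appendix \ref{app:EXP}.
\end{proof}

\begin{remark}
Finite differences evaluate $\cM_1\psi$ with $2^{O(p)}$ operations, so the exponential order is correct. For the driftless problem with $R=I$, on the other hand, \eqref{eq:maxplus} and bisection evaluate $\cS_1\psi$ in polynomial time given an NP oracle, for every such $\psi$. A reduction of this kind for \eqref{eq:model} would imply $\mathrm{EXP}=\mathrm{P}^{\mathrm{NP}}$.
\end{remark}

\section{CONCLUSIONS}\label{sec:conc}

A linear-quadratic game with six integrator states simulates all min-max circuits, and all Isaacs equations with bounded Lipschitz data, with polynomial overhead. The savings that max-plus fundamental solutions provide in linear-quadratic control therefore do not extend to linear-quadratic games in general. Two cases are not settled here: indefinite $R$ with fewer than three eigenvalues of one sign, and fixed horizons for problems that are not driftless. The exponents have not been optimized.

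\appendix

\subsection{Proof of Theorem \ref{thm:stop}}\label{app:stop}

The functions $w_\pm$ of \eqref{eq:w} are $2L$-Lipschitz in $\xi$ and $\eta$, and $K$-Lipschitz in $\tau$. They vanish at $\tau=1$. Their mean $\bar w\doteq\demi(w_++w_-)$ satisfies
\begin{equation}\label{eq:mean}
\bar w\le g\le v\qquad\text{on }[0,1]\times\R^2.
\end{equation}
Indeed, if neither minimum in \eqref{eq:w} equals $1$, the mean of the two brackets is at most $g(\tau,z)$ by the Lipschitz bound on $g$. Otherwise it is at most $1-L\le0$. Since $g\ge0$, the factor $\rho\in[0,1]$ preserves the inequality.

Let $u(t,\cdot)\doteq\cM_t\psi$. By \eqref{eq:psi} and (V1), both $\psi$ and $u$ have Lipschitz constants at most
\begin{equation}\label{eq:lip}
1,\ 1,\ 6\Lambda,\ \Lambda,\ 2L,\ 2L\qquad\text{in}\qquad\alpha_1,\ \alpha_2,\ \beta_1,\ \beta_2,\ \xi,\ \eta,
\end{equation}
respectively. Together with \eqref{eq:const}, this gives the first assertion.

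\emph{Step 1 (lower bound).} Let $\cN_t$ be the solution operator of $v_t=v_\xi v_\eta$, and put
\[
\underline v(t,z)\doteq\inf_{\alpha\in\R^2}u(t,\alpha,0,z).
\]
For Lipschitz $\phi$, the function $(\cN_t\phi)(z)-\|\beta\|$ solves \eqref{eq:model}, because it is independent of $\alpha$. Comparison with $\phi=v_0$ gives $\underline v(t,\cdot)\ge\cN_tv_0\ge0$. Thus $\underline v$ is finite, and is Lipschitz. By \eqref{eq:lip}, $u(s,x)\ge\underline v(s,z)-\|\beta\|$. Comparison from time $s$ then gives
\begin{equation}\label{eq:super}
\underline v(t,\cdot)\ge\cN_{t-s}\,\underline v(s,\cdot)\ge\underline v(s,\cdot)-4L^2(t-s),\qquad 0\le s\le t\le1.
\end{equation}
The first inequality is the superoptimality principle, so $\underline v$ is a supersolution of $v_t=v_\xi v_\eta$.

For fixed $\tau\in[0,1]$, consider the two functions
\[
\pm q_\tau'\alpha+w_\pm(\tau,z)-\|\beta\pm(t-\tau)q_\tau\|.
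\]
Each has constant gradient $\pm q_\tau$ in $\alpha$, depends on $(t,\beta)$ only through $\beta\pm tq_\tau$, and depends on only one of $\xi,\eta$. Each is therefore a solution of \eqref{eq:model}. Both lie below $\psi$ at $t=0$, and hence below $u$. Averaging them at $t=\tau$, $\beta=0$ cancels $\alpha$ and gives $\underline v(\tau,z)\ge\bar w(\tau,z)$.

Let $z\in[-1,1]^2$ and $t\ge2h$. The interval $[t-2h,t-h]$ contains a time at which $\zeta_1=\xi$. Some subinterval of length $h/J$ contains that time, and also contains a time $\tau$ at which $\zeta_2(\tau)=\eta$. Then $|\zeta_1(\tau)-\xi|\le4/J$ and $\rho(\tau)=1$. By \eqref{eq:super},
\[
\underline v(t,z)\ge\bar w(\tau,z)-8L^2h\ge g(t,z)-8L/J-2Lh-8L^2h\ge g(t,z)-\delta.
\]
For $t<2h$, the same conclusion follows from \eqref{eq:super} and $v_0\ge g(0,\cdot)$. For $z\notin[-1,1]^2$, it follows from $\underline v\ge0$. Hence $\underline v+\delta$ is a supersolution that dominates $g$ and $v_0$, so that
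\[
v(1,z)\le\underline v(1,z)+\delta\le u(1,0,0,z)+\delta.
\]

\emph{Step 2 (a family of barriers).} Suppose for now that $w_\pm$ are $C^1$. This is removed in Step 6. Write
\[
b\doteq\beta_1,\qquad\gamma\doteq\beta_2-t\beta_1,\qquad\Delta\doteq b^2-\gamma r,\qquad c_\pm\doteq\demi(r^2\pm r),
\]
where $r\in[-1,1]$ is a parameter. For $y\in\R$, define
\begin{align}
U(t,b,\gamma,z,y,r)&\doteq c_+w_+(t+b,z)+c_-w_-(t-b,z)+(1-r^2)(y+\delta-Dbr)+\delta t-E(8+r^2)\Delta^2,\nonumber\\
\Theta(t,x,y,r)&\doteq\alpha_2\beta_1+r(\alpha_1+t\alpha_2)+U,\label{eq:Theta}\\
\bar u(t,x)&\doteq\max_{|r|\le1}\Theta(t,x,v(t,z),r).\nonumber
\end{align}
The derivatives of $\Theta$, with $y$ and $r$ fixed, are
\begin{equation}\label{eq:derivs}
\Theta_{\alpha_1}=r,\quad\Theta_{\alpha_2}=b+tr,\quad\Theta_{\beta_1}=\alpha_2+U_b-tU_\gamma,\quad\Theta_{\beta_2}=U_\gamma,\quad\Theta_t=r\alpha_2+U_t-bU_\gamma.
\end{equation}
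Hence $\Theta_t-\Theta_\alpha'\Theta_\beta=(\partial_t-r\partial_b-2b\partial_\gamma)U$. The operator in parentheses annihilates $\Delta$. Since $c_+(1-r)=-c_-(1+r)=\demi r(1-r^2)$, it follows that
\begin{equation}\label{eq:transport}
\Theta_t-\Theta_\alpha'\Theta_\beta=\delta+(1-r^2)\big[Dr^2+\demi r(\partial_\tau w_+-\partial_\tau w_-)\big].
\end{equation}

Let $(\sigma,p_1,p_2)$ satisfy $\sigma\ge p_1p_2$ and $|p_1|,|p_2|\le K$. Write $e_1\doteq\partial_\xi w_+$ and $e_2\doteq\partial_\eta w_-$, so that $\Theta_\xi=c_+e_1$, $\Theta_\eta=c_-e_2$ and $|e_1|,|e_2|\le K$. Using $\Theta_y=1-r^2$, $c_+c_-=-\frac14r^2(1-r^2)$ and $|c_+|+|c_-|=|r|$,
\begin{align*}
(\Theta_\xi+\Theta_yp_1)(\Theta_\eta+\Theta_yp_2)
&=(1-r^2)\big[p_1p_2-r^2p_1p_2+c_+e_1p_2+c_-e_2p_1-\tfrac14r^2e_1e_2\big]\\
&\le(1-r^2)\big[\sigma+3K^2|r|\big].
\end{align*}
Combining this with \eqref{eq:transport} gives
\begin{equation}\label{eq:key}
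\Theta_t+\Theta_y\sigma-\Theta_\alpha'\Theta_\beta-(\Theta_\xi+\Theta_yp_1)(\Theta_\eta+\Theta_yp_2)\ge\delta+(1-r^2)(Dr^2-4K^2|r|)\ge0,
\end{equation}
because $Dr^2-4K^2|r|\ge-4K^4/D=-\delta$.

\emph{Step 3 (strict concavity in $r$).} Since $b^2\le|\Delta|+|\gamma|$,
\begin{align*}
\partial_r^2\big[(8+r^2)\Delta^2\big]&=2\Delta^2-8r\gamma\Delta+2(8+r^2)\gamma^2\\
&\ge2\Delta^2-8|\gamma\Delta|+16\gamma^2\ge\tfrac14(|\Delta|+|\gamma|)^2\ge\tfrac14b^4.
\end{align*}
At $y=v(t,z)$, \eqref{eq:mean} gives $w_+(t+b,z)+w_-(t-b,z)-2y\le2K|b|$. Therefore
\begin{equation}\label{eq:concave}
\Theta_{rr}\le2K|b|-2\delta+6D|b|-\tfrac14Eb^4\le8D|b|-2\delta-\tfrac14Eb^4\le-\delta.
\end{equation}
For the last inequality, either $8D|b|\le\delta$, or else $\frac14E|b|^3\ge8D$ by \eqref{eq:const}.

\emph{Step 4 ($\bar u$ is a supersolution).} Fix $(t,x)$ with $0<t<1$. By \eqref{eq:concave}, the maximizer $r$ in \eqref{eq:Theta} is unique. By Danskin's theorem, $\max_r\Theta$ is then differentiable in $(t,x,y)$ at $y=v(t,z)$, and its gradient is that of $\Theta$ at this $r$. Since $v$ is Lipschitz, the increment of $\bar u$ is, to first order, the linear increment of $\Theta$ in $(t,x)$ plus $\Theta_y$ times the increment of $v$.

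If $|r|<1$, then $\Theta_y>0$. Every subgradient of $\bar u$ consequently has the form
\[
(\Theta_t+\Theta_y\sigma,\ \Theta_\alpha,\ \Theta_\beta,\ \Theta_\xi+\Theta_yp_1,\ \Theta_\eta+\Theta_yp_2),
\]
where $(\sigma,p_1,p_2)$ is a subgradient of $v$. Such a subgradient satisfies $\sigma\ge p_1p_2$ and $|p_i|\le L\le K$. If $|r|=1$, then $\Theta_y=0$, and the same form holds with $(\sigma,p_1,p_2)=0$. In both cases, \eqref{eq:key} is the supersolution inequality for \eqref{eq:model}.

\emph{Step 5 (comparison).} Fix $z^0=(\xi^0,\eta^0)$, and consider the box
\begin{equation}\label{eq:box}
\mathscr B\doteq\big\{|\alpha_1|\le18\Lambda,\ |\alpha_2|\le3\Lambda,\ |\beta_1|\le3,\ |\beta_2|\le12,\ |\xi-\xi^0|\le6K,\ |\eta-\eta^0|\le6K\big\}.
\end{equation}
On $[0,1]\times\mathscr B$, $|\gamma|\le15$ and $|\Delta|\le24$. Hence $|U_b|+|U_\gamma|\le K+D+3024E\le\Lambda$. By \eqref{eq:derivs}, $|\Theta_{\beta_1}|\le4\Lambda$ and $|\Theta_{\beta_2}|\le\Lambda$ there. In particular, $\Theta$ is $1$-Lipschitz in $\beta$ with respect to $\|\cdot\|$.

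Take $t=0$ and $y=v_0(z)$. For $r=0$ and $\beta=0$, $\Theta=v_0(z)+\delta$. For $r=\pm1$ and $\beta=\pm\tau q_\tau$, $\Delta=0$ and $\Theta=\pm q_\tau'\alpha+w_\pm(\tau,z)$. The Lipschitz bound in $\beta$ now shows that each term in \eqref{eq:psi} is at most $\bar u(0,\cdot)$ on $\mathscr B$. That is, $\psi\le\bar u(0,\cdot)$ on $\mathscr B$.

On $[0,1]\times\mathscr B$, both $u$ and $\bar u$ have Lipschitz constants at most $1,4,6\Lambda,\Lambda,2K,2K$, in the order of \eqref{eq:lip}. On this set of gradients, the six partial derivatives of the Hamiltonian are bounded by $6\Lambda,\Lambda,1,4,2K,2K$. Divide the six coordinates by these numbers. The Hamiltonian becomes $\sqrt6$-Lipschitz, and $\mathscr B$ becomes a cube of half-width $3>\sqrt6$. By (V2),
\[
u(1,0,0,z^0)\le\bar u(1,0,0,z^0)=\max_{|r|\le1}(1-r^2)\big(v(1,z^0)+\delta\big)+\delta=v(1,z^0)+2\delta,
\]
where $w_\pm(1,\cdot)=0$ and $v\ge0$ have been used.

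\emph{Step 6 (smoothing).} In general, replace $w_\pm$ in the definition of $U$ by mollifications that are uniformly within $\delta_1<\delta/2$ of them. The Lipschitz bounds are unchanged, as is the independence from $\eta$ or $\xi$. The right-hand side of \eqref{eq:concave} becomes $-\delta+2\delta_1<0$, so Step 4 still applies. The initial inequality and the final value in Step 5 each change by at most $\delta_1$. Letting $\delta_1\to0$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:maze}}\label{app:maze}

\emph{Step 1 (a register program).} Consider upper and lower registers $r_i^+,r_i^-\in[0,1]$, for $1\le i\le N$. Initially, $r_i^+=0$ for all $i$, while $r_i^-=a_i$ for $i\le m$ and $r_i^-=1$ for $i>m$. Three operations are allowed.
\begin{itemize}
\item $\mathrm{SET}(\sI)$ assigns $r_i^+=1$ for $i\in\sI$, and $r_i^+=0$ for $i\notin\sI$.
\item $\mathrm{MIN}(\sI)$ replaces both $r_i^+$ and $r_i^-$ by their minimum, for each $i\in\sI$.
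\item $\mathrm{MAX}$ replaces every $r_i^+$ by $\max_jr_j^+$.
\end{itemize}
The sequence $\mathrm{SET}(\sI),\mathrm{MIN}(\sI),\mathrm{MAX},\mathrm{MIN}(\{k\})$ replaces $r_k^-$ by $\min(r_k^-,\max_{i\in\sI}r_i^-)$, and leaves the other lower registers unchanged.

Treat the nodes $k=1,\dots,N$ in order. If $f_k=\max(f_i,f_j)$, run this sequence twice with $\sI=\{i,j\}$. If $f_k=\min(f_i,f_j)$, run it with $\sI=\{i\}$ and then with $\sI=\{j\}$. For an input node, run $\mathrm{SET}(\emptyset)$ eight times. After these $8N$ operations, $r_k^-=f_k(a)$ for every $k$.

\emph{Step 2 (the walls).} Let $c_*$ be a positive absolute integer, to be fixed in Step 5. Put $S\doteq24N$ and $\kappa\doteq\lceil24N^2/\delta\rceil$. In the coordinates
\[
s\doteq St,\qquad X\doteq\kappa(\xi+\eta),\qquad Y\doteq c_*\kappa(\xi-\eta),
\]
the equation $v_t=v_\xi v_\eta$ becomes
\begin{equation}\label{eq:XY}
v_s=\mu(v_X^2-c_*^2v_Y^2),\qquad\mu\doteq\kappa^2/S.
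\end{equation}
Put $\vartheta\doteq N^2/\mu$, so that $\vartheta S\le\delta$. Distances below are measured in the maximum norm of these coordinates.

Let $\sJ_i\doteq[i-\frac18,i+\frac18]$ and $\sW_0\doteq\bigcup_{i=1}^N\sJ_i\times\{-1,0,1\}$. The set $\sW_j$ for the $j$th operation is obtained from $\sW_0$ as follows.
\begin{itemize}
\item For $\mathrm{SET}(\sI)$, add $\sJ_i\times[0,1]$ for $i\in\sI$, and remove $\sJ_i\times\{1\}$ for $i\notin\sI$.
\item For $\mathrm{MIN}(\sI)$, remove $\sJ_i\times\{0\}$ for $i\in\sI$.
\item For $\mathrm{MAX}$, add $[1,N]\times\{0,1\}$.
\end{itemize}
Define
\[
\sW\doteq\bigcup_{j=1}^{8N}\Big(\big([3j-3,3j-2]\cup[3j-1,3j]\big)\times\sW_0\Big)\cup\Big([3j-2,3j-1]\times\sW_j\Big),\qquad g\doteq\max\{0,1-16\dist(\cdot,\sW)\}.
\]
For $1\le i\le N$, let $\varphi_i\doteq-16\dist(\cdot,\{i\}\times[-1,0])$. Let $\varphi_0\doteq g(0,\cdot)\oplus\bigoplus_{i>m}1\otimes\varphi_i$. Assumption \ref{ass:g} then holds with $L\doteq16\max(S,c_*\kappa)$. Moreover, $0\le v\le1$, and $v$ is $16$-Lipschitz in each of $X,Y$.

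\emph{Step 3 (two estimates).} Let $[s_0,s_1]\subset[0,S]$.

\emph{(U) Let $B(s,X)$ be $C^1$ with $|B_s|,|B_X|\le c_*/2$. Suppose that $g=0$ on the moving curve $Y=B(s,X)$ for $s\in[s_0,s_1]$. If $v\le e$ on the curve at time $s_0$, then $v\le e+\vartheta(s_1-s_0)$ on the curve at time $s_1$.}

To see this, note that $e\ge0$. The function $e+16|Y-B(s,X)|+\vartheta(s-s_0)$ therefore dominates $g$, and it dominates $v$ at time $s_0$. Its subgradients have the form $(\vartheta-\lambda B_s,-\lambda B_X,\lambda)$. It is a supersolution of \eqref{eq:XY}, because
\[
\lambda B_s+\mu\lambda^2(B_X^2-c_*^2)\le\demi c_*|\lambda|-\tfrac34\mu c_*^2\lambda^2\le\frac1{12\mu}\le\vartheta.
\]
Hence it dominates $v$.

\emph{(L) Let $\widehat X(s)$ be affine with speed at most $N$, and let $Y_0<Y_1$. Suppose that $(s,\widehat X(s),Y_0)$ and $(s,\widehat X(s),Y_1)$ lie in $\sW$ for $s\in[s_0,s_1]$. If $v\ge e$ on the segment $\{\widehat X(s)\}\times[Y_0,Y_1]$ at time $s_0$, then $v\ge e-\vartheta(s_1-s_0)$ on the segment at time $s_1$.}

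Here $e\le1$. The function $e-16|X-\widehat X(s)|-\vartheta(s-s_0)$ lies below $v$ on the strip $Y_0\le Y\le Y_1$ at time $s_0$, and on the edges of the strip at all times. It is a subsolution of \eqref{eq:XY}, because $N|\lambda|-\mu\lambda^2\le N^2/(4\mu)\le\vartheta$. Thus (V1) applies.

\emph{Step 4 (the invariant).} Let $Z$ consist of the lines $Y=\pm2$, together with the points satisfying $|Y|\le2$ and $|X-i|\ge\frac14$ for all $1\le i\le N$. It is claimed that at time $s=3j$, with the registers taken after $j$ operations,
\begin{enumerate}
\item[(a)] $v\ge r_i^+-\vartheta s$ on $\{i\}\times[0,1]$, and $v\ge r_i^--\vartheta s$ on $\{i\}\times[-1,0]$;
\item[(b)] $v\le r_i^\pm+\vartheta s$ on $[i-\frac14,i+\frac14]\times\{\pm\frac12\}$;
\item[(c)] $v\le\vartheta s$ on $Z$.
\end{enumerate}
For $j=0$, these follow from the definition of $v_0$. For $j=8N$, (a) and (b) prove the lemma, with $z_k$ the point $(X,Y)=(k,-\frac12)$. It remains to pass from $j-1$ to $j$.

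\emph{Step 5 (induction).} Consider (a) first. If an operation does not act on a register, then both walls of that register are present throughout, and (L) applies with $\widehat X\equiv i$. The other cases are as follows.
\begin{itemize}
\item For $\mathrm{SET}(\sI)$ and $i\in\sI$, $v=1$ on $\{i\}\times[0,1]$ at time $3j-1$, and (L) applies from then on. For $i\notin\sI$, use $v\ge0$.
\item For $\mathrm{MIN}(\sI)$ and $i\in\sI$, apply (L) with $[Y_0,Y_1]=[-1,1]$.
\item For $\mathrm{MAX}$, let $i_0$ index a largest upper register. Apply (L) with $[Y_0,Y_1]=[0,1]$ on each of the three unit time intervals. On the first, take $\widehat X\equiv i_0$. On the second, move $\widehat X$ from $i_0$ to $i$. On the third, take $\widehat X\equiv i$.
\end{itemize}

For (b), fix a $C^1$ function $\theta:\R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. For $o=\pm2$, let $\mathscr C_i(o,y)$ be the curve $Y=o+(y-o)\theta(X-i)$. The curve $\mathscr C_i(o,\pm\frac12)$ lies in the union of $Z$ and the corresponding segment in (b). Hence $v\le r_i^\pm+\vartheta s$ on it at time $s=3j-3$. Its distance from $\sW_0$ is at least $\frac18$.

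Apply (U) on $[3j-3,3j]$ to the following curves. All motion takes place during $[3j-\frac74,3j-\frac54]$.
\begin{itemize}
\item For a register on which the operation does not act, hold $\mathscr C_i(2,\frac12)$ fixed if it is an upper register, and $\mathscr C_i(-2,-\frac12)$ if it is a lower one. Walls are only ever added in $Y\ge0$, and only by operations that act on all upper registers.
\item For $\mathrm{SET}(\sI)$ and $i\notin\sI$, use $\mathscr C_i(2,y)$ and move $y$ from $2$ to $\frac12$. For $i\in\sI$, no curve is needed, since $v\le1$.
\item For $\mathrm{MIN}(\sI)$ and $i\in\sI$, start from $\mathscr C_i(2,y)$, where $y=\pm\frac12$ corresponds to the smaller register. Hold it fixed to bound that register, and move $y$ to $-y$ to bound the other.
\item For $\mathrm{MAX}$, hold fixed the curve $Y=2-\frac32\theta(\dist(X,[1,N]))$. It contains all the upper segments in (b), and otherwise lies in $Z$.
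\end{itemize}
Each of these curves stays at distance at least $\frac18$ from $\sW$, so $g$ vanishes on it. This proves (b).

For (c), the lines $Y=\pm2$ are held fixed. Given any other point $(X_0,Y_0)\in Z$, hold the line $Y=2$ fixed until time $3j-\frac12$. Then deform it vertically into $Y=2+(Y_0-2)\theta(8(X-X_0))$ by time $3j$. The moving part has $|X-X_0|\le\frac1{16}$, so the curve stays at distance at least $\frac1{16}$ from $\sW$. Again (U) applies.

All of these motions can be parameterized with $B\in C^1$ and with $|B_s|,|B_X|$ bounded by an absolute constant. Choosing $c_*$ to be at least twice that constant completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:depth}}\label{app:depth}

In this proof, $C_0$ denotes constants depending on $A,Q,R,P_0$, and $\varrho\doteq t/\eps$.

\emph{Assertion 1).} Suppose that $R\ge0$, the other case being symmetric. Under Assumption \ref{ass:t}, $|\Gamma_t|\le C_0t$. The supremum in \eqref{eq:maxplus} may be restricted to $|\omega|\le2|\Gamma_t|^{1/2}$, where the expression in braces is $3|\Gamma_t|^{1/2}$-Lipschitz. A net of $(C_0\varrho)^n$ points therefore gives error $\eps$. A binary tree of maxima over this net has depth $O(\log\varrho)$.

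\emph{Assertion 2).} The following theorem of Raz and McKenzie \cite{RM} is used. \emph{There is $c_0>0$ such that, for all large $N$, some Boolean function $f$ has a monotone circuit with at most $N$ nodes, while every circuit of two-input AND and OR gates that computes $f$ has depth at least $N^{c_0}$.}

Take $N\doteq\lfloor\varrho^{c_2}\rfloor$, and apply Theorem \ref{thm:circuit} to a circuit for $f$ with $\delta=\frac18$. If the absolute constant $c_2>0$ is small enough, the payoffs $\psi^a$ have Lipschitz constant at most $\varrho^{1/4}$. Translate them so that the output node is read at the origin.

By the eigenvalue condition, there is $T\in\R^{6\times n}$ with $TRT'=R_*$. For $a\in\{0,1\}^m$, define
\[
\lambda\doteq|T|^{-1}\varrho^{-1/4},\qquad\Omega\doteq\lambda^2t,\qquad\phi^a\doteq\Omega\,\psi^a(\cdot/(\lambda t)).
\]
Then $\phi^a$ is $|T|^{-1}$-Lipschitz, so $\phi^a\circ T$ is $1$-Lipschitz. The solution of \eqref{eq:red} with data $\phi^a\circ T$ is $\hat u(s,Tx)$, where $\hat u$ solves the same equation on $\R^6$ with matrix $TR_sT'$ and data $\phi^a$.

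In the driftless case, $\hat u(t,\cdot)=\cM_t\phi^a$. In the other case, $|TR_sT'-R_*|\le C_0s$ for $s\le t$. Comparison with $\cM_s\phi^a\pm C_0s^2$ then gives $|\hat u(t,\cdot)-\cM_t\phi^a|\le C_0t^2=C_0\eps$. Note that $\eps/\Omega=|T|^2\varrho^{-1/2}$. By \eqref{eq:scale}, for large $\varrho$ the output of the scheme on $\phi^a\circ T$ is therefore within $\Omega/4$ of $\Omega f(a)$.

The scheme is now converted to a Boolean circuit. Let $y^0$ denote the value of a given node when $a=0$. By \eqref{eq:psia}, monotonicity and nonexpansiveness, its value for any $a$ lies in $[y^0,y^0+\Omega]$. Put $M\doteq8(d+1)$. Rerun the scheme, rounding each node down to one of the levels $y^0+j\Omega/M$, $0\le j\le M$. By nonexpansiveness, the output changes by at most $(d+1)\Omega/M=\Omega/8$. Thus $f(a)=1$ exactly when the rounded output is at least $\Omega/2$.

For each node and each level, consider the predicate that the rounded node is at least that level. At a source node, \eqref{eq:psia} shows that this predicate is either constant or an OR of some of the $a_i$. At any other node, monotonicity shows that it is an OR of at most $(M+1)^k$ terms, each an AND of at most $k$ predicates of the arguments. Hence $f$ has a circuit of two-input AND and OR gates of depth at most $C(kd\log(d+2)+\log N)$. This depth is at least $N^{c_0}$, so $kd\ge N^{c_0/2}$ for large $N$. The assertion follows with $c\doteq c_0c_2/3$. \hfill$\blacksquare$

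\subsection{Proof of Theorem \ref{thm:EXP}}\label{app:EXP}

\emph{Step 1 (circuits).} Choose an EXP-complete language of nonempty binary words $\omega$ that is decidable in time $2^{C|\omega|}$, but not in time $O(2^{|\omega|})$. The disjoint union of a padded complete language and a language from the time hierarchy theorem has these properties \cite{Pap}.

Consider the computation table of a one-tape machine for this language, with one Boolean variable for each cell and each possible content of that cell. It gives a monotone circuit with $N\le2^{C|\omega|}$ nodes, and an input $a$, such that $f_N(a)=1$ exactly when $\omega$ is accepted. The type, predecessors and input bit of any given node are computable in time polynomial in $|\omega|$.

\emph{Step 2 (a payoff for one word).} Apply Theorem \ref{thm:circuit} with $\delta=\frac14$. All constants in its construction are rationals of length $O(|\omega|)$. In Appendix \ref{app:maze}, the values of $g$ and $v_0$ at a point depend only on the nearest column and the nearest operation. The $j$th operation is determined by node $\lceil j/8\rceil$. Hence $g$, $v_0$ and $w_\pm$ are computable exactly at rational points, in polynomial time.

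Let $\mathscr B$ be the box \eqref{eq:box} centred at $x_N$. On $\mathscr B$, the expression in braces in \eqref{eq:psi} is the sum of $-6\Lambda|\beta_1\mp\tau|$ and a function of $\tau$ with Lipschitz constant at most $3\Lambda+K+2\Lambda\le6\Lambda$. It is therefore maximized at the projection of $\pm\beta_1$ onto $[0,1]$. Thus $\psi^a$ is computable in polynomial time on $\mathscr B$.

Let $\pi$ be the coordinatewise projection onto $\mathscr B$. Truncate $\psi^a(\pi(x))$ to the interval with endpoints $\pm\max\{0,2^{C|\omega|}-|x-x_N|_\infty\}$, where $C$ is large enough that nothing changes on $\mathscr B$. The result still obeys \eqref{eq:lip}. By the domain of dependence argument in Step 5 of Appendix \ref{app:stop}, it gives the same solution value at $(1,x_N)$. Translate $x_N$ to the origin, and call the resulting payoff $\phi_\omega$. Then
\[
|(\cM_1\phi_\omega)(0)-f_N(a)|\le\tfrac14.
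\]
The Lipschitz constant of $\phi_\omega$ and the radius of its support are both at most some $L_\omega=2^{C|\omega|}$. By (V2), $\cM_t\phi_\omega$ vanishes outside the ball of radius $2L_\omega$ for $t\le1$.

\emph{Step 3 (a payoff for all words).} Let $n_\omega$ be the integer with binary expansion $1\omega$, and let $x_\omega\doteq(1/n_\omega,0,\dots,0)$. Put $\lambda_\omega\doteq2^{-C_1|\omega|}$, where the integer $C_1$ is large enough that $2\lambda_\omega L_\omega\le4^{-|\omega|-2}$. The closed balls with centres $x_\omega$ and radii $2\lambda_\omega L_\omega$ are then disjoint. Define
\[
\psi(x)\doteq\sum_\omega\lambda_\omega^2\,\phi_\omega\big((x-x_\omega)/\lambda_\omega\big).
\]
This function is $1$-Lipschitz and compactly supported. At a rational point $x$, a summand can be nonzero only if $n_\omega$ is an integer adjacent to the reciprocal of the first coordinate. Hence $\psi$ is polynomial time computable.

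By \eqref{eq:scale}, the solution generated by each summand stays supported in its own ball for $t\le1$. Any finite sum of these solutions is therefore a solution. The series converges uniformly, so (V1) gives
\[
(\cM_1\psi)(x_\omega)=\lambda_\omega^2\,(\cM_1\phi_\omega)(0).
\]
One evaluation of $\cM_1\psi$ at $x_\omega$, with $p=2C_1|\omega|+3$, consequently decides whether $\omega$ is accepted. This proves EXP-hardness. An algorithm with the running time excluded in the theorem, for $c_1\doteq1/(4C_1)$, would decide the language in time $O(2^{|\omega|})$, contrary to Step 1. \hfill$\blacksquare$

\end{document}
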